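# Exact confidence intervals for the average causal effect on a binary outcome from a sublinear number of randomization tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigdon and Hudgens (2015) obtain an exact confidence interval for the average causal effect on a binary outcome by inverting randomization tests. With $n$ units, Li and Ding (2016) recover this interval from $O(n^2)$ tests when the two arms have equal size, and obtain a possibly wider interval otherwise. Aronow, Chang and Lopatto (2025) need $O(n\log n)$ tests for equal arms and $O(n^2)$ tests for unequal arms. We show that a sublinear number suffices, even for unequal arms. At a fixed confidence level, $O(\sqrt n\log^6 n)$ tests determine the Rigdon–Hudgens confidence set exactly, uniformly over all observed tables and all treated fractions bounded away from zero and one. For any fixed allocation ratio, such as $2{:}1$, the number falls to $O(\log n)$, and to $O(1)$ unless an observed count or the estimated effect is small. The main tools are a maximum principle for the $p$-value and an arithmetic bound on the number of tables whose $p$-values nearly equal the significance level. The proofs are in the Supplementary Material.

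**Keywords:** Causal inference; Diophantine approximation; maximum principle; randomization test; unbalanced experiment

## 1. Notation and framework

Our notation follows Li and Ding (2016). Of $n$ units, a simple random sample of size $m$ receives treatment, and $Z_j$ indicates whether unit $j$ is treated. Put $\rho=m/n$ and $\kappa=\rho(1-\rho)$. The pair of binary potential outcomes $(y_j(1),y_j(0))$ is the *type* of unit $j$. The potential table $\boldsymbol N=(N_{11},N_{10},N_{01},N_{00})$ counts the four types and has margins $N_{1+}=N_{11}+N_{10}$ and $N_{+1}=N_{11}+N_{01}$. The average causal effect is $\tau(\boldsymbol N)=(N_{10}-N_{01})/n$.

We observe $n_{11}$ successes and $n_{10}$ failures under treatment, and $n_{01}$ successes and $n_{00}$ failures under control. The difference in means $\hat\tau$ has realized value $\hat\tau^{\rm obs}=n_{11}/m-n_{01}/(n-m)$. Written out term by term, Theorem 1 of Li and Ding (2016) says that an integer table with total $n$ is compatible with the data if and only if
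$$
\begin{gathered}
0\le N_{11}\le n_{11}+n_{01},\qquad 0\le N_{10}\le n_{11}+n_{00},\\
0\le N_{01}\le n_{10}+n_{01},\qquad 0\le N_{00}\le n_{10}+n_{00},\\
n_{11}\le N_{1+}\le n-n_{10},\qquad n_{01}\le N_{+1}\le n-n_{00}.
\end{gathered}\tag{1}
$$

A *randomization test* is one exact evaluation of
$$p(\boldsymbol N)=P_{\boldsymbol N}\big(|\hat\tau-\tau|\ge|\hat\tau^{\rm obs}-\tau|\big).$$
The confidence set of Rigdon and Hudgens (2015) is
$$\mathcal C=\{\tau(\boldsymbol N):\boldsymbol N\text{ is compatible and }p(\boldsymbol N)\ge\alpha\}.$$
It has coverage at least $1-\alpha$, and its extreme points are the confidence limits.

Theorem 2 of Li and Ding (2016) orders the $p$-values of neighboring tables. It leads to a search with $O(n^2)$ tests, which is guaranteed to return these limits when $m=n/2$. Our main result applies to unequal arms as well. Besides tests, we count other operations (arithmetic, comparisons, rounding and square roots), taking $\alpha$ and the normal quantile $z=\Phi^{-1}(1-\alpha/2)$ as given.

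**Theorem 1.** Fix $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$.

1. For all $n$ and $m$ with $\varepsilon\le m/n\le1-\varepsilon$ and every observed table, $\mathcal C$ can be found exactly with $O(\sqrt n\log^6n)$ randomization tests and $O(n\log^{10}n)$ other operations. The constants depend only on $\alpha$ and $\varepsilon$.
2. If $\rho=m/n$ is fixed, then $O(\log n)$ tests and $O(n)$ other operations suffice for every observed table. Moreover, there is a constant $K$ such that $O(1)$ tests suffice whenever all four observed counts are at least $K\log n$ and $|\hat\tau^{\rm obs}|\ge K/\sqrt n$. The constants depend only on $\alpha$ and $\rho$.

Below, all constants depend only on $\alpha$ and $\varepsilon$, and also on $\rho$ where $\rho$ is said to be fixed.

## 2. Reducing the set of potential tables

### 2.1 Values of $\tau$ that need no test

For each integer $D$ between $-(n_{10}+n_{01})$ and $n_{11}+n_{00}$, let the *slice* $\mathcal P_D$ be the set of compatible tables with $n\tau=D$. Give the four types the weights
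$$(w_{11},w_{10},w_{01},w_{00})=(1,\,1-\rho,\,\rho,\,0).$$
Write $w_j$ for the weight of unit $j$ and $\bar w$ for the mean weight. On $\mathcal P_D$,
$$
W:=\kappa n(\hat\tau-\tau)=\sum_{j=1}^n(Z_j-\rho)w_j,\qquad p(\boldsymbol N)=P_{\boldsymbol N}(|W|\ge d),\qquad d=\kappa|n\hat\tau^{\rm obs}-D|.
$$
Define
$$v(\boldsymbol N)=\kappa\sum_{j=1}^n(w_j-\bar w)^2=\frac{n-1}{n}\operatorname{var}(W),\qquad V_D=\max_{\mathcal P_D}v,\qquad M=n-|D|.$$

**Theorem 2.** There is a constant $K_1$ with the following properties.

1. If $d>z\sqrt{v(\boldsymbol N)}+K_1$, then $p(\boldsymbol N)<\alpha$. If $d<z\sqrt{v(\boldsymbol N)}-K_1$, then $p(\boldsymbol N)>\alpha$.
2. Only $O(1)$ slices satisfy $|d-z\sqrt{V_D}|\le K_1$.

We call the slices in part 2 *undecided*. For every other slice, part 1 tells us whether $D/n\in\mathcal C$. In an undecided slice, a table with $p\ge\alpha$ must satisfy
$$z\sqrt{v(\boldsymbol N)}\ge z\sqrt{V_D}-2K_1 .$$
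We call any table of an undecided slice that satisfies this inequality a *candidate*.

Because $M=N_{11}+N_{00}+2\min(N_{10},N_{01})$, a slice with bounded $M$ has $O(1)$ tables, and we can test them all. **In Theorems 3–5, the slice is undecided and $M\ge M_0$, a sufficiently large constant.**

### 2.2 A maximum principle

On a slice, (1) reduces to eight inequalities: an integer lower bound and an integer upper bound for each of $N_{01}$, $N_{11}$, $N_{00}$ and $N_{+1}$. An *edge* is the set of tables of the slice at which a given one of these inequalities has a given slack, either $0$ or $1$. There are at most 16 edges. Each is an arithmetic progression, whose step is respectively
$$
\boldsymbol\Delta_1=(1,0,0,-1),\quad\boldsymbol\Delta_2=(0,1,1,-2),\quad\boldsymbol\Delta_3=(2,-1,-1,0),\quad\boldsymbol\Delta_4=(1,-1,-1,1).
$$
Direct calculation gives
$$
v(\boldsymbol N+u\boldsymbol\Delta_i)-v(\boldsymbol N)=
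\begin{cases}\kappa(\sigma_iu-u^2/n),&i=1,2,3,\\ 2\kappa^2u,&i=4,\end{cases}\tag{2}
$$
where $\sigma_1=1-2\bar w$, $\sigma_2=1-2\kappa-2\bar w$ and $\sigma_3=1+2\kappa-2\bar w$.

Let $J(\boldsymbol N)$ be the third largest entry of $\boldsymbol N$, so that $J(\boldsymbol N)\le M$. Let $q\le n$ be the denominator of $\rho$ in lowest terms.

**Theorem 3.** There is a constant $K_2$ such that the following holds. If $\boldsymbol N$ maximizes $p$ over $\mathcal P_D$ and $p(\boldsymbol N)\ge\alpha$, then $\boldsymbol N$ lies on an edge or $J(\boldsymbol N)\le K_2\log^2q$.

For equal arms, Aronow et al. (2025) reduce each slice to its boundary through monotonicity of $p$ along $\boldsymbol\Delta_4$. We borrow this move from them. For unequal arms, the discreteness of $W$ competes with the gain in variance from the move. We therefore compare $p(\boldsymbol N)$ with a weighted average of the $p$-values at $\boldsymbol N+\boldsymbol\Delta_4$ and $\boldsymbol N+\boldsymbol\Delta_4\pm\boldsymbol\Delta_1$. The weights are chosen to cancel the leading effect of discreteness.

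## 3. Two-sided confidence intervals with a sublinear number of tests

The edges may still contain a number of tables of order $n$. We now show how to avoid testing most of them.

### 3.1 A fixed allocation ratio

**Theorem 4.** Fix $\rho$. There is a constant $K_3$ such that the following holds. Suppose that $\boldsymbol N$ maximizes $p$ over $\mathcal P_D$, that $p(\boldsymbol N)\ge\alpha$, and that $J(\boldsymbol N)\ge K_3\log n$. Then either $\boldsymbol N$ is an end of an edge, or it lies on an edge with step $\boldsymbol\Delta_i$, $i\le3$, within $K_3$ steps of the vertex of the parabola (2).

We test the $O(1)$ tables described in Theorem 4, together with the candidates allowed by Theorem 3 that have $J<K_3\log n$. Then $D/n\in\mathcal C$ if and only if one of these tables has $p\ge\alpha$.

### 3.2 An arbitrary allocation ratio

When $q$ grows with $n$, the $p$-value can oscillate along an edge, and the variance no longer locates its maximum. We instead compute a few $p$-values and extrapolate the rest with a certified error.

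Let $\lambda=\lceil\log_2n\rceil$ and $Q=\lceil\sqrt n\rceil\lambda^4$. Cut each edge with step $\boldsymbol\Delta_1$, $\boldsymbol\Delta_2$ or $\boldsymbol\Delta_3$ into *blocks* of $Q$ consecutive tables, leaving a remainder of fewer than $Q$ tables. Let $J_*$ be the minimum of $J$ over a block. Call the block *regular* if it contains a candidate and $J_*\ge\lambda^2Q$.

**Theorem 5.** There is a constant $K_4$ such that the following holds. For a regular block, put $h=\lceil K_4Q^2/J_*\rceil$. Let $\tilde p$ be the polynomial in the position along the block, of degree less than $2\lambda h$, that agrees with $p$ at the first $2\lambda h$ tables.

1. On the whole block, $|p-\tilde p|\le n^{1-2h}$.
2. In all but at most eight regular blocks of an edge, fewer than $h$ tables satisfy $|\tilde p-\alpha|\le n^{1-2h}$.

By part 1, $\tilde p$ decides whether $p\ge\alpha$ at every table except the near ties in part 2, which we test directly. Part 2 makes the procedure fast at every level $\alpha$ and for all data. Its proof replaces $\rho$ by a nearby fraction and shows that $p$ can stay close to $\alpha$ over a whole block only if a certain variance is close to one of two numbers.

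The procedure for an undecided slice is as follows.

- (a) Test every table with $J\le K_2\log^2q$.
- (b) Test every candidate on the edges with step $\boldsymbol\Delta_4$.
- (c) On each other edge, test every candidate outside the regular blocks.
- (d) In each regular block, test the first $2\lambda h$ tables, evaluate $\tilde p$, and test the near ties.

By Theorems 3 and 5, $D/n\in\mathcal C$ if and only if some tested table has $p\ge\alpha$ or some table of a regular block has $\tilde p>\alpha+n^{1-2h}$.

## 4. Comparison of the procedures

Table 1 lists the numbers of tests under complete randomization.

**Table 1.** Randomization tests needed for the Rigdon–Hudgens interval.

| Procedure | Equal arms | Unequal arms |
|---|---|---|
| Rigdon and Hudgens (2015) | $O(n^4)$ | $O(n^4)$ |
| Li and Ding (2016) | $O(n^2)$ | $O(n^2)$, possibly wider interval |
| Aronow et al. (2025) | $O(n\log n)$ | $O(n^2)$ |
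| Section 3.2, uniformly in $\rho\in[\varepsilon,1-\varepsilon]$ | $O(\sqrt n\log^6n)$ | $O(\sqrt n\log^6n)$ |
| Section 3.1, fixed $\rho$ | $O(\log n)$ | $O(\log n)$ |

Zhang (2026) needs $O(\log n)$ tests for balanced Bernoulli and matched-pair designs, where the assignments are independent and symmetric across units or pairs. See also Wilson (2026) for matched pairs. Zhang's $\Omega(\log n)$ lower bound concerns algorithms that learn about $\mathcal C$ only through one-bit queries. It does not conflict with Theorem 1(2), because Theorem 2 uses the variance.

The earlier bounds in Table 1 are uniform in $\alpha$, and those for unequal arms allow any $m$. Ours require a fixed level and a treated fraction bounded away from zero and one. We have not evaluated the constants or run numerical experiments, so we claim no speedup at any particular sample size. Step (d) requires exact $p$-values rather than Monte Carlo estimates.

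---

# Supplementary material

Section A.1 develops an integral formula for the $p$-value. Section A.2 proves Theorems 2–5, and Section A.3 deduces Theorem 1. The positive constants $c$ and $C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We write $\|x\|$ for the distance from $x$ to $2\pi\mathbb Z$. Since $n\ge M$, the assumption $M\ge M_0$ lets us take both $M$ and $n$ large.

## A.1 An integral formula for the $p$-value

Under a random assignment, let $X$ be the number of treated successes and $S$ the total number of successes. Then
$$W=X-\rho S-\kappa D,\qquad ES=N_{+1}+\rho D.$$

We need slopes other than $\rho$. Let $r\in[\varepsilon/2,1-\varepsilon/2]$ be rational. In this section $q\le n$ denotes its denominator in lowest terms. Define the weights $w^r=(1,1-r,r,0)$ and put $v^r=\kappa\sum_j(w_j^r-\bar w^r)^2$, still with $\kappa=\rho(1-\rho)$. Then
$$X-rS=\kappa D+(\rho-r)ES+\sum_j(Z_j-\rho)w^r_j\ \in\ q^{-1}\mathbb Z .$$

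Let $I$ consist of $2qL$ consecutive points of $q^{-1}\mathbb Z$, and let $\beta$ be $E(X-rS)$ minus the midpoint of $I$. With $t$ running over the four types, put
$$
\varphi(x)=e^{-i\rho x}(1-\rho+\rho e^{ix}),\qquad x_t=\theta+\xi w_t^r,\qquad\varphi_t=\varphi(x_t),\qquad F_{\boldsymbol N}=e^{i\beta\xi}\prod_t\varphi_t^{N_t}.
$$

As in Erdős and Rényi (1959), regard the assignment as independent Bernoulli$(\rho)$ variables conditioned to have sum $m$. By Stirling's formula, the conditioning event has probability $b=(2\pi\kappa n)^{-1/2}\{1+O(1/n)\}$. Fourier inversion on $\mathbb Z\times q^{-1}\mathbb Z$ gives
$$
P_{\boldsymbol N}(X-rS\in I)=\int_{-\pi q}^{\pi q}\int_{-\pi}^{\pi}\mathcal K(\xi)F_{\boldsymbol N}\,d\theta\,d\xi,\qquad
\mathcal K(\xi)=\frac{\sin(L\xi)}{4\pi^2bq\sin\{\xi/(2q)\}}.\tag{A.1}
$$
The integrand has period $2\pi$ in $\theta$. Let $A(\boldsymbol N)$ be the *central part* of (A.1), over $|\xi|\le1$, and let $B(\boldsymbol N)$ be the remaining *outer part*.

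The *standard choice* is $r=\rho$ and $I=\{x\in q^{-1}\mathbb Z:|x-\kappa D|<d\}$. For this choice (A.1) equals $1-p(\boldsymbol N)$. Both $L$ and $\beta$ are then constant on the slice, with $L=d+O(1)$ and $|\beta|\le1$.

We will repeatedly use the elementary bounds
$$|\varphi(x)|\le e^{-c\|x\|^2},\qquad|\mathcal K(\xi)|\le C\sqrt n\min(L,1/|\xi|).\tag{A.2}$$
In particular, $\iint|\mathcal K|\le C\sqrt n\log n\le n$ when $L\le n$ and $n$ is large. Also $x_{11}+x_{00}=x_{10}+x_{01}$, so each $\|x_t\|$ is at most the sum of the other three.

Define $G_L(v)=2\Phi(L/\sqrt v)-1$. When $v\asymp M$ and $L\asymp\sqrt M$, we have $-G_L'(v)\asymp1/M$ and $G_L''(v)=O(M^{-2})$. The first lemma is an Edgeworth-type calculation (compare Robinson, 1978), in which the skewness term cancels between the two tails.

**Lemma A.1.** Suppose $v^r(\boldsymbol N)\asymp M$, $L\asymp\sqrt M$ and $|\beta|\le1$. Then
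$$A(\boldsymbol N)=G_L\{v^r(\boldsymbol N)\}+O(1/M).\tag{A.3}$$
For the standard choice, if $\boldsymbol N'$ is in the same slice and $\boldsymbol N'-\boldsymbol N$ is bounded, then
$$A(\boldsymbol N')-A(\boldsymbol N)=G_L'\{v(\boldsymbol N)\}\{v(\boldsymbol N')-v(\boldsymbol N)\}+O(M^{-2}).\tag{A.4}$$

*Proof.* By periodicity, shift $\theta$ so that $x_t=\theta+\xi(w_t^r-\bar w^r)$ with $|\theta|\le\pi$. We use the mean weight of $\boldsymbol N$ for both tables. Put
$$\nu^2=n\theta^2+M\xi^2,\qquad g_{\boldsymbol N}=\exp\Big(-\frac\kappa2\sum_tN_tx_t^2\Big).$$
Then $\kappa\sum_tN_tx_t^2=\kappa n\theta^2+v^r\xi^2\asymp\nu^2$ and $|x_t|\le2\nu/\sqrt M$. Since $|x_t|\le\pi+1$, we also have $\|x_t\|\ge c|x_t|$. Hence $|F|$ and $g$ are at most $e^{-c\nu^2}$ for both tables.

Because $|\mathcal K|\le C\sqrt{nM}$, the integral of $|\mathcal K|(1+\nu)^8e^{-c\nu^2}$ is $O(1)$. For the same reason, the region $\nu>M^{1/10}$ contributes $O(M^{-2})$. As $\mathcal K$ is real and even and $F(-\theta,-\xi)=\overline{F(\theta,\xi)}$, only the real part of $F$ matters.

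Near zero, $\log\varphi(x)$ has real part $-\kappa x^2/2+O(x^4)$ and imaginary part $O(|x|^3)$. For $j=3,4$ we have $\sum_tN_t|x_t|^j\le C\nu^jM^{1-j/2}$. Thus, for $\nu\le M^{1/10}$,
$$
\operatorname{Re}F_{\boldsymbol N}=g_{\boldsymbol N}\big[1+O\{(1+\nu)^6/M\}\big],\qquad
\operatorname{Im}F_{\boldsymbol N}=g_{\boldsymbol N}\,O\{(1+\nu)^3/\sqrt M\}.
$$
In the setting of (A.4), $g_{\boldsymbol N'}/g_{\boldsymbol N}-1=O(\nu^2/M)$. The ratio $F_{\boldsymbol N'}/F_{\boldsymbol N}$ has real part $g_{\boldsymbol N'}/g_{\boldsymbol N}+O\{(1+\nu)^6/M^2\}$ and imaginary part $O(\nu^3M^{-3/2})$. Multiplying these estimates gives
$$\operatorname{Re}(F_{\boldsymbol N'}-F_{\boldsymbol N})=g_{\boldsymbol N'}-g_{\boldsymbol N}+g_{\boldsymbol N}\,O\{(1+\nu)^8/M^2\}.$$

Moreover, $\mathcal K(\xi)=\{1+O(\nu^2/M)\}\sin(L\xi)/(2\pi^2b\xi)$. Within the stated errors we may therefore replace $F$ by $g$, use this simpler kernel, and integrate over $\mathbb R^2$. For either table the resulting Gaussian integral is $G_L(v^r)/(b\sqrt{2\pi\kappa n})$. The denominator is $1+O(1/n)$ and is the same for both tables. This gives (A.3), and Taylor's formula for $G_L$ gives (A.4). ∎

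**Lemma A.2.** Let $t,t'$ be distinct types with $\{t,t'\}\ne\{10,01\}$. For any interval $\mathcal U$ of length at most $2$ on which $|\xi|\ge\xi_0\ge1$,
$$\int_{\mathcal U}\int_{-\pi}^\pi|\mathcal K(\xi)|\exp\big(-cn\|x_t\|^2-cM\|x_{t'}\|^2\big)\,d\theta\,d\xi\le\frac{C}{\xi_0\sqrt M}.$$

*Proof.* The map $(\theta,\xi)\mapsto(x_t,x_{t'})$ has Jacobian $|w^r_t-w^r_{t'}|\ge\varepsilon/2$, and the image of the domain has bounded diameter. The exponential therefore has integral $O\{(nM)^{-1/2}\}$. Now apply (A.2). ∎

Finally, we record two identities for $r=\rho$. Put $\zeta_t=e^{ix_t}$, $\psi_t=1-\rho+\rho\zeta_t$ and $\chi=e^{-i\rho(x_{11}+x_{00})}/\zeta_{01}$. From $\zeta_{11}\zeta_{00}=\zeta_{10}\zeta_{01}$ and $e^{i\rho\xi}=\zeta_{01}/\zeta_{00}$, we obtain
$$
\begin{aligned}
\varphi_{11}\varphi_{00}-\varphi_{10}\varphi_{01}&=\chi\,\kappa\,(\zeta_{11}-\zeta_{01})(\zeta_{01}-\zeta_{00}),\\
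(\varphi_{11}-\varphi_{00})^2&=\chi\,(\zeta_{00}\psi_{11}-\zeta_{01}\psi_{00})^2/\zeta_{00}.
\end{aligned}\tag{A.5}
$$

## A.2 Proofs of the theorems

**Proof of Theorem 2.** Höglund (1978) proves that, for $v>0$ and an absolute constant $C$,
$$
\sup_x|P(W\le x\sqrt v)-\Phi(x)|\le\frac{C\sum_j|w_j-\bar w|^3}{\sqrt\kappa\,\{\sum_j(w_j-\bar w)^2\}^{3/2}}.
$$
Since $|w_j-\bar w|\le1$, it follows that $|p-2\Phi(-d/\sqrt v)|\le C/\sqrt v$. The normal density is bounded below on $[0,2z]$. Hence there is a constant $K'$ such that both assertions of part 1 hold, with $K'$ for $K_1$, whenever $z\sqrt v\ge K'$. If $z\sqrt v<K'$, the second assertion is vacuous. The first then follows from Chebyshev's bound $p\le2v/d^2$, for a sufficiently large $K_1\ge K'$.

For part 2 we use the one-unit move of Li and Ding (2016, Lemma A.9). Given the data, the effect of each unit has two possible values, which differ by one. So every table of a slice can be moved to either adjacent nonempty slice by changing one missing outcome. As $v=\kappa\min_{a\in[0,1]}\sum_j(w_j-a)^2$, changing one unit changes $v$ by at most $1$. Thus $|V_D-V_{D'}|\le|D-D'|$. If $D$ and $D'$ are undecided and on the same side of $n\hat\tau^{\rm obs}$, then
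$$\kappa|D-D'|\le2K_1+z\sqrt{|D-D'|},$$
which bounds $|D-D'|$. ∎

The remaining proofs rely on the following description of the candidates.

**Lemma A.3.** If $M\ge M_0$, every candidate satisfies $N_{11}+N_{00}\ge cM$ and $d=z\sqrt v+O(1)$. It also satisfies
$$v\asymp M,\qquad N_t\ge cn,\qquad N_{t'}\ge cM\tag{A.6}$$
for some distinct types with $\{t,t'\}\ne\{10,01\}$.

*Proof.* Every table of the slice has $v\le n-\max_tN_t\le M$. By definition, candidates therefore satisfy $d=z\sqrt v+O(1)$ and $v\ge V_D-C\sqrt M$.

Put $\eta=\varepsilon/100$ and $k=\lceil\eta M\rceil\le2\eta n$. Suppose that a table of the slice has $N_{11}+N_{00}\le\eta M$. Then $N_{10},N_{01}\ge M/3$. Fix potential outcomes that give this table and agree with the data. Split each of the types $10$ and $01$ into two classes by observed outcome, and call a class large if it has at least $k$ units. Each of the two types has a large class.

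Choose $k$ units of type $10$ with a common observed outcome $y$, and $k$ units of type $01$ with a common observed outcome $y'$. Change their missing outcomes, so that their weights become $y$ and $y'$. The new table is in the slice, and $v/\kappa$ increases by at least $k\gamma-k^2/n$, where
$$\gamma=y+y'-(1-2\kappa)-2\bar w(y+y'-1).$$

If we can take $y\ne y'$, then $\gamma=2\kappa\ge\varepsilon$. Otherwise there are exactly two large classes, they have the same outcome $y$, and they contain all but $5\eta n$ units.

- If $y=0$, they consist of controls with weight $1-\rho$ and treated units with weight $\rho$. Hence $|\bar w-(1-2\kappa)|\le5\eta$.
- If $y=1$, the arms are reversed, and $|\bar w-2\kappa|\le5\eta$.

Either way, $\gamma\ge1-2\kappa-10\eta\ge\varepsilon/2$. Thus $v\le V_D-cM$, and the table is not a candidate. This proves that candidates have $N_{11}+N_{00}>\eta M$.

Next we show that $V_D\ge cM$. A maximizer of $v$ is a candidate, so it has $N_s\ge\eta M/2$ for some $s\in\{11,00\}$. The weight $w_s$ is at distance at least $\varepsilon$ from the other weights, so every table satisfies
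$$v\ge\kappa\varepsilon^2N_s(n-N_s)/n.$$
This suffices if $n-N_s\ge\eta n$. Otherwise each arm has at least $\varepsilon n/2$ units of type $s$. Changing the missing outcomes of $\lfloor\varepsilon n/4\rfloor$ of them in each arm preserves $D$ and gives $v\ge cn$. Hence $V_D\asymp M$, and $v\asymp M$ for every candidate.

Finally, let $t$ be the most frequent type of a candidate. If $t\in\{10,01\}$, take $t'$ to be the more frequent of $11$ and $00$. Otherwise take the second most frequent type, for which $N_{t'}\ge(n-N_t)/3\ge v/3$. ∎

With adjusted constants, (A.6) also holds at every table whose entries differ from those of a candidate by a sufficiently small multiple of $M$. This covers the neighbors of a candidate. It also covers every table of a regular block, because there $Q\le M/\lambda^2$.

**Proof of Theorem 3.** The maximizer $\boldsymbol N$ is a candidate. Suppose that it lies on no edge and that $J=J(\boldsymbol N)>K_2\log^2q$. All eight inequalities have slack at least $2$, so $\boldsymbol N+\boldsymbol\Delta_4$ and $\boldsymbol N+\boldsymbol\Delta_4\pm\boldsymbol\Delta_1$ belong to the slice.

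Take $t,t'$ from (A.6). Put $\omega=\kappa$ if $\{t,t'\}=\{11,00\}$, and $\omega=0$ otherwise. For a function $f$ on the slice, define
$$
\mathcal Lf=(1-2\omega)f(\boldsymbol N+\boldsymbol\Delta_4)+\omega f(\boldsymbol N+\boldsymbol\Delta_4+\boldsymbol\Delta_1)+\omega f(\boldsymbol N+\boldsymbol\Delta_4-\boldsymbol\Delta_1)-f(\boldsymbol N).
$$
Maximality gives $\mathcal Lp\le0$. We use (A.1) with the standard choice to contradict this.

By (2), $\mathcal Lv=2\kappa^2-2\omega\kappa/n\ge\kappa^2$. Therefore (A.4) gives $-\mathcal LA\ge c/M$.

For the outer part, write
$$
\mathcal LF=\Xi\,e^{i\beta\xi}\varphi_{11}^{N_{11}}\varphi_{10}^{N_{10}-1}\varphi_{01}^{N_{01}-1}\varphi_{00}^{N_{00}},\qquad
\Xi=\varphi_{11}\varphi_{00}-\varphi_{10}\varphi_{01}+\omega(\varphi_{11}-\varphi_{00})^2.
$$
Choose a third type $t''$ with $N_{t''}\ge J$. Put $\delta=\|x_t\|+\|x_{t'}\|$ and $\delta'=\delta+\|x_{t''}\|$, so that all four $\|x_s\|$ are at most $\delta'$. We claim that $|\Xi|\le C\delta\delta'$.

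If $\omega=0$, note that $|\zeta_{11}-\zeta_{01}|=|\zeta_{10}-\zeta_{00}|$ and $|\zeta_{01}-\zeta_{00}|=|\zeta_{11}-\zeta_{10}|$. One factor in the first line of (A.5) thus has modulus $|\zeta_t-\zeta_{t'}|\le\delta$, and the other has modulus at most $2\delta'$.

If $\omega=\kappa$, then $\zeta_{11},\zeta_{00},\psi_{11},\psi_{00}$ are all $1+O(\delta)$. With $a=\zeta_{01}-1=O(\delta')$, the identities (A.5) give
$$\Xi/(\chi\kappa)=\{-a+O(\delta)\}\{a+O(\delta)\}+\{-a+O(\delta)\}^2\{1+O(\delta)\}=O(\delta\delta').$$
This proves the claim.

Now use (A.2), (A.6) and $J\le M\le n$, and absorb $\delta\delta'$ into the Gaussian factors:
$$|\mathcal LF|\le C(MJ)^{-1/2}\exp\big(-cn\|x_t\|^2-cM\|x_{t'}\|^2\big).$$
Summing Lemma A.2 over unit intervals that cover $1\le|\xi|\le\pi q$ gives $|\mathcal LB|\le C\log q/(M\sqrt J)$. Hence
$$\mathcal Lp=-\mathcal LA-\mathcal LB\ge(c-C/\sqrt{K_2})/M>0$$
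when $K_2$ is large, a contradiction. ∎

**Proof of Theorem 4.** For large $K_3$, Theorem 3 puts $\boldsymbol N$ on an edge, say with step $\boldsymbol\Delta_i$. Suppose that it is not an end of this edge. We use the standard choice in (A.1).

On the compact set $1\le|\xi|\le\pi q$, the function $\|\xi\|+\|\rho\xi\|$ has no zero. Since $\xi=x_{11}-x_{00}$ and $\rho\xi=x_{01}-x_{00}$, the sum of any three of the $\|x_t\|$ is at least a positive constant there. For large $K_3$, it follows that $|B|\le C\sqrt n\,e^{-cJ(\boldsymbol N)}\le n^{-2}$ at $\boldsymbol N$ and at its two neighbors.

Maximality and (A.4) now give
$$v(\boldsymbol N\pm\boldsymbol\Delta_i)-v(\boldsymbol N)\le C/M.$$
By (2), this excludes $i=4$ and implies $|\sigma_i|\le C/M$. The vertex of the parabola is at $u=n\sigma_i/2$. The theorem therefore holds when $M\ge\eta n$, for any fixed $\eta>0$.

Suppose $M<\eta n$. If $D>0$, then $|\bar w-(1-\rho)|\le\eta$, so $\sigma_1,\sigma_2,\sigma_3$ are within $2\eta$ of
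$$2\rho-1,\qquad2\rho^2-1,\qquad1-2(1-\rho)^2.$$
If $D<0$, the same holds with $\rho$ replaced by $1-\rho$. The last two numbers are nonzero because $\rho$ is rational. For small $\eta$ and large $M_0$, only the case $\rho=1/2$, $i=1$ remains.

In that case, consider all nonnegative tables $\boldsymbol N+u\boldsymbol\Delta_1$, compatible or not. They share the value $M'=N_{11}+N_{00}\asymp M$, and each has
$$v=\{M'-(N_{11}-N_{00})^2/n\}/16.$$
Here $\varphi(x)=\cos(x/2)$ and $|\xi|\le2\pi$. Shift $\theta$ so that $x_{10}=x_{01}=\theta$, $x_{11}=\theta+\xi/2$ and $x_{00}=\theta-\xi/2$. A second difference of $1-p$ along this line is given by (A.1), with one factor $\varphi_{11}\varphi_{00}$ replaced by
$$(\varphi_{11}-\varphi_{00})^2=4\sin^2(\theta/2)\sin^2(\xi/4).$$
The product of the other $\varphi$ factors has modulus at most $\exp\{-c(n\theta^2+M'\xi^2)\}$, because $|\theta|+\|\theta\pm\xi/2\|\ge|\xi|/2$.

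Consider any sequence of such second differences with $M\to\infty$ and $M/n\to0$. Lemma A.3 gives $L/\sqrt{M'}\to z/4$. Rescale $\theta$ by $\sqrt n$ and $\xi$ by $\sqrt{M'}$. By dominated convergence, $nM'$ times the second difference tends to a positive multiple of
$$\iint_{\mathbb R^2}\theta^2\,\xi\sin(z\xi/4)\,e^{-\theta^2/8-\xi^2/32}\,d\theta\,d\xi>0.$$
So for small $\eta$ and large $M_0$, the function $p$ is strictly concave along the whole line. It is also symmetric in $N_{11}$ and $N_{00}$, since replacing each $w_j$ by $1-w_j$ changes the sign of $W$. The local maximum $\boldsymbol N$ therefore has $|N_{11}-N_{00}|\le1$, which is within one step of the vertex. ∎

Theorem 5 needs two more lemmas. Index the tables of a block by $u=0,\ldots,Q-1$, and write $p(u)$, $F_u$ and $v^r(u)$ accordingly.

**Lemma A.4.** Let $K_4$ be sufficiently large, and consider a regular block and an integer $j$ with $h\le j<Q$. The polynomial of degree less than $j$ that interpolates $p$ at any $j$ tables of the block is within $n2^{-j}$ of $p$ on the whole block.

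*Proof.* Use the standard choice. Write the step as $\boldsymbol\Delta^+-\boldsymbol\Delta^-$, its positive and negative parts. The $j$th forward difference of $F$, over tables $\boldsymbol N,\ldots,\boldsymbol N+j\boldsymbol\Delta$ of the block, is
$$e^{i\beta\xi}\Big(\prod_t\varphi_t^{\Delta_t^+}-\prod_t\varphi_t^{\Delta_t^-}\Big)^j\prod_t\varphi_t^{N_t-j\Delta_t^-}.$$
The exponents in the last product are nonnegative, and three of them are at least $J_*-2Q\ge J_*/2$. Let $\delta$ be the sum of $\|x_t\|$ over these three types.

The expression in parentheses is one of
$$\varphi_{11}-\varphi_{00},\qquad\varphi_{10}\varphi_{01}-\varphi_{00}^2,\qquad\varphi_{11}^2-\varphi_{10}\varphi_{01}.$$
Each is $O(\delta)$ by (A.5) and the triangle inequality. The difference of $F$ thus has modulus at most $(C\delta)^je^{-cJ_*\delta^2}\le(C'j/J_*)^{j/2}$. Integrating, every $j$th difference of $p$ within the block is at most $n(C'j/J_*)^{j/2}$ in absolute value.

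We next use a classical fact that goes back to Popoviciu. A divided difference at integers $u_0<\dots<u_j$ is a convex combination of divided differences at $j+1$ consecutive integers in $[u_0,u_j]$. It follows by induction on $u_j-u_0$ from the identity
$$(u_j-u_0)\,p[u_0,\ldots,u_j]=(u-u_0)\,p[u_0,\ldots,u_{j-1},u]+(u_j-u)\,p[u,u_1,\ldots,u_j],$$
where $u$ is an omitted integer between $u_0$ and $u_j$.

Newton's remainder formula and $j!\ge(j/e)^j$ now bound the interpolation error by
$$\frac{Q^j}{j!}\,n\Big(\frac{C'j}{J_*}\Big)^{j/2}\le n\Big(\frac{e^2C'Q^2}{jJ_*}\Big)^{j/2}.$$
This is at most $n2^{-j}$ if $K_4\ge4e^2C'$. ∎

Call a regular block *flat* if $|p-\alpha|\le1/n$ throughout it.

**Lemma A.5.** An edge has at most eight flat blocks.

*Proof.* Put $R=\lceil\sqrt n\rceil\lambda^2$. By Dirichlet's approximation theorem, there is a fraction $a/q_0$ in lowest terms with
$$q_0\le R,\qquad|\rho-a/q_0|\le1/(q_0R).$$
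Set $r=\rho$ if $q_0\ge\sqrt n$, and $r=a/q_0$ otherwise. As in Section A.1, $q$ now denotes the denominator of $r$. The triangle inequality gives $|\sqrt{v^r}-\sqrt v|\le|\rho-r|\sqrt n\le1$. Hence $v^r\asymp M$ on every regular block.

Let $H=10q_0$, and let $U$ be a sum of $4\lambda$ independent uniform variables on $\{0,\ldots,H-1\}$. Note that $R+4\lambda H<Q$ for large $n$. We will show that every regular block has a position $u_0\in[0,R]$ for which
$$1-E\,p(u_0+U)=E\,G_L\{v^r(u_0+U)\}+O(\lambda/M),\tag{A.7}$$
where $L$ takes one of at most two values that do not depend on the block.

*Step 1: choosing $u_0$ and $I$.* If $q_0\ge\sqrt n$, take $u_0=0$ and the standard choice of $I$.

Otherwise $q=q_0$. For real $s$, define
$$I_s=\{x\in q^{-1}\mathbb Z:|x-\kappa D-(\rho-r)s|<d\}.$$
Then $|W|<d$ if and only if $X-rS\in I_S$. At position $u$ the mean of $S$ is $s_0+u$, where $s_0$ is its mean at position $0$.

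As $s$ runs through $[s_0,s_0+R)$, each endpoint of the interval defining $I_s$ moves monotonically by less than $1/q$. So $I_s$ changes at most twice, and it equals a fixed set $I$ on an open subinterval of length $R/3$. Choose the integer $u_0$ so that $s_0+u_0$ is within $1$ of the midpoint of this subinterval.

In this case $U\le40\sqrt n\lambda=o(R)$. For every possible value $u$ of $u_0+U$, the mean $s_0+u$ therefore lies in the subinterval, at distance at least $\sqrt n\lambda$ from its ends. In particular, $|\beta|\le1$.

The variable $S-N_{+1}$ is the sum of a simple random sample of $m$ numbers in $[-1,1]$. Hoeffding's (1963) inequality, $P(|S-ES|\ge x)\le2e^{-x^2/(2m)}$, then gives
$$1-p(u)=P_u(X-rS\in I)+O(e^{-\lambda^2/2}).$$
The number $2qL$ of points of $I$ is $\lceil2qd\rceil$ or $\lceil2qd\rceil-1$. Thus $L$ has two possible values, and $L\asymp\sqrt M$.

In both cases (A.3) handles the central part. To obtain (A.7), it remains to show that $E\,B(u_0+U)=O(\lambda/M)$.

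*Step 2: averaging the outer part.* The three most frequent types at $u_0$ have counts at least $J_*/2$ throughout the block. Where one of them has $\|x_t\|>\lambda/\sqrt{J_*}$, we have $|F_u|\le e^{-c\lambda^2}$ for all $u$. This region contributes $O(1/n)$.

On the rest of the outer region, each of the four types has
$$x_t=2\pi k_t+O(\lambda/\sqrt{J_*}),$$
with integers satisfying $k_{11}+k_{00}=k_{10}+k_{01}$. Put $\ell=k_{11}-k_{00}$. Then $\xi=2\pi\ell+O(\lambda/\sqrt{J_*})$, so $0<|\ell|<q$. For each of the steps $\boldsymbol\Delta_1,\boldsymbol\Delta_2,\boldsymbol\Delta_3$ we have $\sum_t\Delta_tk_t=\ell$.

Now $\varphi(x+2\pi k)=e^{-2\pi i\rho k}\{1+O(x^2)\}$, and $\beta$ increases by $\rho-r$ with each step. Hence the ratio $T=F_{u+1}/F_u$, which does not depend on $u$, satisfies
$$T=e^{i(\rho-r)\xi}e^{-2\pi i\rho\ell}\{1+O(\lambda^2/J_*)\}=e^{-2\pi ir\ell}+o(1/H).$$
The last equality uses $\lambda^2/J_*\le1/Q$ and $|\rho-r|\le1/(q_0R)$.

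Call an integer $\ell$ *resonant* if $\operatorname{dist}(r\ell,\mathbb Z)<2/H$. If $\ell$ is not resonant, then $|e^{-2\pi ir\ell}-1|\ge8/H$, and so $|T-1|\ge4/H$. In that case
$$|E\,F_{u_0+U}|=\frac{|F_{u_0}(T^H-1)^{4\lambda}|}{(H|T-1|)^{4\lambda}}\le2^{-4\lambda}\le n^{-4}.$$
Here we expanded the numerator binomially and used $|F_{u_0}T^{jH}|=|F_{u_0+jH}|\le1$. All nonresonant $\ell$ together thus contribute $O(n^{-3})$.

If $q_0<\sqrt n$, then $\operatorname{dist}(r\ell,\mathbb Z)\ge1/q_0=10/H$ for $0<|\ell|<q$. No resonant $\ell$ occurs.

If $q_0\ge\sqrt n$, then $r=\rho$. For $0<|j|\le q_0/2$ we have
$$\operatorname{dist}(\rho j,\mathbb Z)\ge\frac1{q_0}-\frac1{2R}\ge\frac5H.$$
So the resonant integers, which include $0$, are more than $q_0/2$ apart. Consequently $\sum1/|\ell|\le C\lambda/q_0$, where the sum is over resonant $\ell$ with $0<|\ell|<q$. By (A.6) and Lemma A.2, applied to the intervals $|\xi-2\pi\ell|\le1$, their total contribution is at most
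$$\frac{C\lambda}{q_0\sqrt M}\le\frac{C\lambda}{M}.$$
This proves (A.7).

*Step 3: locating the flat blocks.* In a flat block, the left side of (A.7) is $1-\alpha+O(1/n)$. By the intermediate value theorem, some real $u\in[0,Q-1]$ has $G_L\{v^r(u)\}=1-\alpha+O(\lambda/M)$. Since $G_L(L^2/z^2)=1-\alpha$ and $-G_L'\asymp1/M$, this implies
$$|v^r(u)-L^2/z^2|\le C\lambda.\tag{A.8}$$

The slope $r$ does not depend on the block. Along the entire edge, $v^r$ is a single quadratic polynomial with leading coefficient $-\kappa/n$, because $\sum_t\Delta_tw_t^r=1$. For each of the two values of $L$, the solutions of (A.8) therefore form at most two intervals, each of length $O(\sqrt{n\lambda})<Q$. Each such interval meets at most two blocks. ∎

**Proof of Theorem 5.** Take $K_4\ge1$ as in Lemma A.4. From $\lambda^2Q\le J_*\le n$ we get $h\ge\lambda^8$ and $2\lambda h<Q\le n$ for large $n$. Lemma A.4 with $j=2\lambda h$ gives $|p-\tilde p|\le n2^{-2\lambda h}\le n^{1-2h}$, which is part 1.

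For part 2, suppose that $h$ tables of a regular block satisfy $|\tilde p-\alpha|\le n^{1-2h}$. At these tables $|p-\alpha|\le2n^{1-2h}$. Interpolate $p$ at them. The nodes are distinct integers, so each Lagrange basis polynomial is bounded by $Q^{h-1}$ on the block. Lemma A.4 with $j=h$ gives, throughout the block,
$$|p-\alpha|\le2hQ^{h-1}n^{1-2h}+n2^{-h}\le1/n.$$
The block is therefore flat, and Lemma A.5 applies. ∎

## A.3 Computational details

Sections 2 and 3 show that both procedures return $\mathcal C$. To bound their cost, we first count the tables with two small entries.

**Lemma A.6.** For $H\ge1$, a slice has $O(H^2)$ tables with $J\le H$, and an edge has $O(H)$ such tables.

*Proof.* If $J\le H$, then two entries are at most $H$. Unless these are $N_{10}$ and $N_{01}$, they determine the table, given $n$ and $D$. If they are $N_{10}$ and $N_{01}$, then one determines the other, and (1) gives
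$$n_{11}+n_{01}-2H\le N_{11}\le n_{11}+n_{01}.$$
This proves the first bound.

Along an edge, at least one of any two given entries is strictly monotone, unless they are $N_{10}$ and $N_{01}$ and the step is $\boldsymbol\Delta_1$. In that case the displayed range for $N_{11}$ applies. This proves the second bound. ∎

**Proof of Theorem 1.** By (2), $v$ increases along $\boldsymbol\Delta_4$, so $V_D$ is attained on an edge. On each edge $v$ is linear or quadratic. We can thus compute each $V_D$ in $O(1)$ operations and classify all slices in $O(n)$ operations. By Theorem 2, it remains to bound the cost of one undecided slice with $M\ge M_0$.

(1) Step (a) of Section 3.2 takes $O(\lambda^4)$ tests by Lemma A.6. Step (b) takes $O(\sqrt n)$ tests, because candidates have $v\ge V_D-C\sqrt n$ and $v$ changes by $2\kappa^2$ with each step.

A table tested in step (c) lies either in the remainder of its edge or in a block with $J_*<\lambda^2Q$. In the second case it has $J\le\lambda^2Q+2Q$. By Lemma A.6, step (c) takes $O(\lambda^2Q)$ tests.

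For step (d), group the regular blocks by the dyadic range $[H,2H)$ that contains $J_*$. By Lemma A.6 each group has $O(H/Q)$ blocks, and each of these has $h=O(Q^2/H)$. There are $O(\lambda)$ groups, so the sum of $h$ over all regular blocks is $O(\lambda Q)$. By Theorem 5, a regular block needs at most $(2\lambda+1)h$ tests, except for at most eight blocks per edge that need at most $Q$ tests each.

The total is $O(\lambda^2Q)=O(\sqrt n\log^6n)$ tests. A difference table evaluates $\tilde p$ on a block in $O(\lambda hQ)$ operations. The other operations therefore number $O(\lambda^2Q^2)=O(n\log^{10}n)$.

(2) Now $q$ is fixed. By Lemma A.6, there are $O(1)$ tables with $J\le K_2\log^2q$ and $O(\log n)$ tables on edges with $J<K_3\log n$. Theorem 4 adds $O(1)$ tables. All of these can be listed in $O(n)$ operations, which proves the first assertion.

Finally, suppose that all observed counts are at least $K\log n$ and that $|\hat\tau^{\rm obs}|\ge K/\sqrt n$. An undecided slice has $|D-n\hat\tau^{\rm obs}|\le C\sqrt n$. For large $K$, every candidate then has the following properties.

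- $N_{10}+N_{01}\ge|D|\ge K\sqrt n/2$.
- By (1), each of $N_{1+}$, $n-N_{1+}$, $N_{+1}$ and $n-N_{+1}$ is at least $K\log n$.
- The range of $D$ gives $M\ge K\log n$, so Lemma A.3 gives $N_{11}+N_{00}\ge cK\log n$.

Thus any two entries of a candidate sum to at least $cK\log n$. For large $K$, no candidate has $J<K_3\log n$, and only the $O(1)$ tables of Theorem 4 are tested. ∎
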